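# Sharp Family-Free Bregman Deviations of Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chowdhury, Saux, Maillard and Gopalan (2023) bound the Bregman divergence between the parameter of a $d$-dimensional exponential family and its regularized estimate, uniformly in the sample size $n$. Their threshold contains a data-dependent information gain that grows like $\frac d2\log n$, and the regularization $c$ must be fixed in advance. We bound the same statistic by a deterministic threshold that is valid for all $n$ and all $c$ at once. For every family with $d\ge2$, and for $c\ge1$, this threshold is at most
$$\frac d2\log\frac{\log(en)}{\delta}+\frac{d-2}{2}\log\Big(1+\frac nc\Big)$$
plus lower-order terms that do not depend on the family. In particular, the $\log n$ term disappears for all two-parameter families. A lower bound shows that the coefficients of $\log(1/\delta)$, $\log\log n$ and $\log(n/c)$ are all optimal. The bound also adapts to the asymmetry of the Bregman balls, and on compact parameter sets the resulting confidence sets attain the law of the iterated logarithm with its exact constant.

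## 1 Introduction

A sequential learner decides how much data to collect by looking at the data. Its confidence sets must therefore hold at all sample sizes simultaneously. In an exponential family, the natural measure of error is the Kullback–Leibler divergence, which is the Bregman divergence of the log-partition function.

In dimension one this problem is well understood. A Bregman ball is an interval, and two Chernoff bounds control the probability of leaving it, whatever the family. Peeling over time (Darling and Robbins, 1967) then gives thresholds of order $\log(1/\delta)+\log\log n$. See Garivier (2013), Shin et al. (2020), Howard et al. (2021) and, for products of one-dimensional families, Kaufmann and Koolen (2021).

In higher dimension the ball has infinitely many supporting hyperplanes, and existing bounds depend on the family. Kourouklis (1984) approximates the ball by a polytope, under conditions on the model. Lai (1988) and Maillard (2017) obtain boundary crossing probabilities under regularity conditions. Whitehouse et al. (2023) prove iterated-logarithm bounds when the cumulant generating function has a given envelope. At a fixed sample size, there are results for log-concave laws (Brazitikos and Chasapis, 2024; Giannopoulos and Tziotziou, 2025) and for logistic regression (Chardon et al., 2026). The method of mixtures (Robbins, 1970; Kirschner et al., 2025) applies to generic families, as Chowdhury et al. (2023) showed. There the family enters through a ratio of integrals, the Bregman information gain.

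In this work, we determine how large the deviation studied by Chowdhury et al. can be over all exponential families, including the leading constants.

**Outline and contributions.** Section 2 fixes notation. Section 3 states the main result (Theorem 3), which replaces the information gain by a deterministic quantity of smaller growth and allows $c$ to be chosen after seeing the data. Section 4 gives the matching lower bound (Theorem 6), and Section 5 an application to change detection. Complete proofs are in the appendices.

## 2 Exponential Families and Bregman Balls

**Exponential families.** Let $p_\theta(x)=h(x)\exp(\langle\theta,F(x)\rangle-\mathcal L(\theta))$ be densities with respect to a $\sigma$-finite measure, where $F$ takes values in $\mathbb R^d$. The log-partition function $\mathcal L$ is defined on all of $\mathbb R^d$, with values in $(-\infty,+\infty]$. The parameter set $\Theta$ is open, and on it $\mathcal L$ is finite with positive definite Hessian. The Bregman divergence is
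$$\mathcal B(\theta',\theta)=\mathcal L(\theta')-\mathcal L(\theta)-\langle\theta'-\theta,\nabla\mathcal L(\theta)\rangle=\mathrm{KL}(p_\theta,p_{\theta'}).$$
We assume $d\ge2$. The case $d=1$ reduces to $d=2$ by appending an independent Gaussian coordinate.

**Regularized deviations.** Given observations $X_1,X_2,\dots$ and $\theta\in\Theta$, write
$$\Lambda(\lambda)=\mathcal B(\theta+\lambda,\theta),\qquad S_n=\sum_{i=1}^n\big(F(X_i)-\nabla\mathcal L(\theta)\big).$$
Under $\mathbb P_\theta$ the observations are i.i.d. with density $p_\theta$, and $\Lambda$ is the cumulant generating function of $S_1$. For $c\ge0$, define
$$D_{n,c}(\theta)=\sup_{\lambda\in\mathbb R^d}\big\{\langle\lambda,S_n\rangle-(n+c)\Lambda(\lambda)\big\},\qquad
\theta_{n,c}(\theta)=(\nabla\mathcal L)^{-1}\Big(\frac{\sum_{i\le n}F(X_i)+c\nabla\mathcal L(\theta)}{n+c}\Big).$$
The second quantity is the estimate of Chowdhury et al. For $c=0$ it is the maximum likelihood estimate $\hat\theta_n$.

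**Balls and asymmetry.** For $a>0$, let $Q_a=\{\lambda:\Lambda(\lambda)\le a\}$. Let $\alpha(a)$ be the smallest $\alpha\ge1$ such that $-Q_a\subset\alpha Q_a$, and set $A(\theta)=\sup_{0<a\le d}\alpha(a)$.

**Lemma 1 (Basic properties).**

1. $D_{n,c}(\theta)$ is nonincreasing in $c$. Whenever $\theta_{n,c}(\theta)$ exists,
$$D_{n,c}(\theta)=(n+c)\,\mathcal B(\theta,\theta_{n,c}(\theta)),$$
and $D_{n,c'}(\theta)\ge D_{n,c}(\theta)-(c'-c)\,\mathcal B(\theta_{n,c}(\theta),\theta)$ for $c'\ge c$.
2. $Q_a$ is compact and convex, with $0$ in its interior, and $\alpha(a')\le(a'/a)\alpha(a)$ for $a'\ge a$. The function $A$ is bounded on compact subsets of $\Theta$.

The proof is in Appendix B.

## 3 Time-uniform Family-Free Concentration

### 3.1 A deviation inequality for all regularizations

For a fixed $c>0$, the main theorem of Chowdhury et al. (2023) states that
$$\mathbb P_\theta\big[\exists n:\ D_{n,c}(\theta)>\log(1/\delta)+\gamma_{n,c}(\theta)\big]\le\delta,\qquad
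\gamma_{n,c}(\theta)=\log\frac{\int_\Theta e^{-c\mathcal B(\theta',\theta)}d\theta'}{\int_\Theta e^{-(n+c)\mathcal B(\theta',\theta_{n,c}(\theta))}d\theta'}.\tag{1}$$
We replace $\gamma_{n,c}$ by the following quantity, which comes from a covering argument.

**Definition 2 (Covering gain).** For $\delta\in(0,1]$, $n\ge1$ and $c>0$, let
$$\ell_n=\log\frac{\log(en)}\delta,\qquad \xi_{n,c}(\theta)=\log\Big(1+\frac nc\Big)+\min\{\ell_n,\log A(\theta)\}.$$
The covering gain with constant $C$ is
$$\Gamma_{n,c}(\theta)=\frac{d-2}2\,\xi_{n,c}(\theta)+Cd\log\Big(2+\xi_{n,c}(\theta)+\frac{\ell_n}d+\frac1c\Big).$$

**Theorem 3 (Main result).** There is an absolute constant $C$ with the following property. For any exponential family as above and any $\delta\in(0,1]$, consider the confidence set
$$\Theta_n(\delta)=\big\{\theta_0\in\Theta:\ D_{n,c}(\theta_0)\le\ell_n+\Gamma_{n,c}(\theta_0)\ \text{ for all }c>0\big\}.$$
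Then, for every $\theta\in\Theta$,
$$\mathbb P_\theta\big[\exists n\ge1:\ \theta\notin\Theta_n(\delta)\big]\le\delta .$$

One need not know $A(\theta)$, since the minimum in Definition 2 is at most $\ell_n$. Thus, with probability at least $1-\delta$, for all $n\ge1$ and $c\ge1$,
$$D_{n,c}(\theta)\le\frac d2\,\ell_n+\frac{d-2}2\log\Big(1+\frac nc\Big)+C'd\log\Big(2+\ell_n+\log\big(1+\tfrac nc\big)\Big),\tag{2}$$
where $C'$ is absolute. The right-hand side depends on neither the family, the parameter nor the data.

**Comparison with prior work.** Chowdhury et al. find that $\gamma_{n,c}=\frac d2\log(1+n/c)+O(1)$ as $n\to\infty$, with a remainder that depends on the family and the parameter. For the same $c$ and $\delta$, our threshold is therefore smaller by $(1-o(1))\log n$, and its growth is controlled at every $n$, uniformly over families.

Iterated-logarithm rates with family-dependent constants follow from Whitehouse et al. (2023). Inequality (2) needs no envelope for $\Lambda$. For logistic regression, Chardon et al. (2026) show that the worst-case quantile of the log-likelihood ratio has order $d\log(en/d)+\log(1/\delta)$ when $d\ge3$, and is much smaller when $d=2$. We find a transition at the same dimension for the regularized statistic of arbitrary families, with exact coefficients and uniformly in time.

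**Dependence on the parameter $c$.** Inequality (1) does not allow $c$ to vary with $n$. Theorem 3 allows any choice, including a data-dependent one. This gives control of the unregularized estimate, and it removes the remaining $\log n$ term on compact parameter sets.

**Corollary 4.** Let $\theta_0\in\Theta_n(\delta)$.

1. Suppose that $c\ge0$ and that $\theta_{n,c}(\theta_0)$ exists and differs from $\theta_0$. Then
$$(n+c)\,\mathcal B(\theta_0,\theta_{n,c}(\theta_0))\le\ell_n+\Gamma_{n,c'}(\theta_0)+d,\qquad c'=c+\frac d{\mathcal B(\theta_{n,c}(\theta_0),\theta_0)}.$$
2. For each compact convex $\mathcal K\subset\Theta$, there is a constant $C_{\mathcal K}$, independent of $n$ and $\delta$, such that if $\theta_0,\hat\theta_n\in\mathcal K$, then
$$n\,\mathcal B(\theta_0,\hat\theta_n)\le\ell_n+C_{\mathcal K}\log(2+\ell_n).$$

**Asymptotic behavior.** Within $\mathcal K$, our sets have Bregman radius at most $(1+o(1))\frac{\log\log n}{n}$, whereas (1) gives $(\frac d2+o(1))\frac{\log n}n$. The constant $1$ is exact: by the law of the iterated logarithm, $\limsup_n n\mathcal B(\theta,\hat\theta_n)/\log\log n=1$ almost surely.

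**Remark 5 (Constants).** The constant $C$ involves the constant in Milman's ellipsoid theorem, and we have not evaluated it. Remark 10 gives fully explicit thresholds at an extra cost of $O(d\log d)$. We do not claim an improvement on (1) for small samples. One can use both bounds at level $\delta/2$ each.

### 3.2 Specification to classical families

**Two-parameter families.** For $d=2$, inequality (2) with $c=1$ gives
$$D_{n,1}(\theta)\le\ell_n+2C'\log\big(2+\ell_n+\log(1+n)\big).$$
The dependence on $n$ is $O(\log\log n)$, uniformly in the parameter. This covers the Gamma, Beta and von Mises families with both parameters unknown, and no integral has to be computed. It also covers $\mathcal N(\mu,\sigma^2)$. There, with $z_i=(X_i-\mu)/\sigma$,
$$D_{n,c}=\frac{n+c}2\big(v-1-\log(v-m^2)\big),\qquad m=\frac{\sum_iz_i}{n+c},\quad v=\frac{c+\sum_iz_i^2}{n+c}.$$

**Multivariate Gaussians.** With known covariance, $A(\theta)=1$. Taking $c=n$ gives the threshold $\ell_n+O(d\log(2+\ell_n/d))$. With unknown mean and covariance, affine invariance shows that $A(\theta)$ depends only on the dimension.

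**Rare outcomes.** In a categorical family, $A(\theta)$ blows up as a cell probability tends to zero. The minimum in Definition 2 keeps the bound uniform up to the boundary.

### 3.3 Proof sketch: Theorem 3

**Step 1: Restriction to a ball.** If $D_{n,c}>r$, then some $\lambda\in Q_{r/c}$ has log-likelihood ratio at least $r$. Each log-likelihood ratio is an affine function of $S_n/n$. We approximate their maximum by a few of them, and apply Ville's inequality to each.

**Step 2: Localization in one direction.** A first-moment bound on $\langle b,S_n\rangle$, where $b$ is the barycenter of $Q_{r/c}$, confines the problem to a multiple of $(Q_{r/c}-b)^\circ$. At failure probability $\eta$, the required relative accuracy is $1/M$, with $M$ roughly $(n/c)\min\{1/\eta,A(\theta)\}$.

**Step 3: Removing two dimensions.** Approximating a convex function to this accuracy takes about $M^{d/2}$ affine functions. Only one level set matters, which gives $M^{(d-1)/2}$. Next, Helly's theorem shows that all the relevant log-likelihood ratios nearly vanish at a common point. The level set is therefore nearly a cone, and about $M^{(d-2)/2}$ functions suffice.

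## 4 Optimality of the Coefficients

**Theorem 6 (Lower bound).** Let $d\ge2$, $\delta\in(0,1/16]$ and $\varepsilon\in(0,1]$, and let $n_1,J\ge1$ be integers. Put $R=\lceil(2dJ/(\varepsilon\delta))^2\rceil$ and $n_j=n_1R^{j-1}$. There is an exponential family with bounded features and $\Theta=\mathbb R^d$ such that
$$\mathbb P_0\Big[\max_{j\le J}D_{n_j,\varepsilon n_j}(0)\ge\frac d2\log\frac J\delta+\frac{d-2}2\log\frac1\varepsilon-7d\Big]>\delta .$$

Take $J=1$ and $\varepsilon=c/n_1$. Letting $\delta\to0$ shows that the coefficient $d/2$ of $\log(1/\delta)$ in (2) cannot be lowered. Letting $n_1\to\infty$ with $c$ fixed shows the same for the coefficient $(d-2)/2$ of $\log(n/c)$.

Now take $n_1=\varepsilon=1$ and let $J\to\infty$. Then $\log\log n_J=\log J+O(\log\log J)$, so the coefficient $d/2$ of $\log\log n$ is also optimal. The iterated-logarithm constant is thus $1$ for each fixed distribution, but $d/2$ for a bound valid over all families.

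The proof, in Appendix C, places rare observations on nested circular cones. Rare outcomes in convex position also drive the lower bound of Chardon et al. (2026).

## 5 Application: Change Detection in Exponential Families

Chowdhury et al. detect a change by checking whether confidence sets built from two windows are disjoint. Our sets can be used in the same test. Let $g(s)=2.2\,(s+2)\log^2(s+2)$, so that $\sum_{s\ge0}1/g(s)\le1$. Let $\Theta_{s+1:t}$ be the set of Theorem 3 built from $X_{s+1},\dots,X_t$ at level $\delta/g(s)$, and define
$$\tau=\min\{t:\ \Theta_{1:s}\cap\Theta_{s+1:t}=\emptyset\ \text{ for some }1\le s<t\}.$$
A union bound over $s$ shows that, with probability at least $1-\delta$, all these sets contain $\theta$. Hence $\mathbb P_\theta[\tau<\infty]\le\delta$. By Corollary 4, on compact parameter sets the window length contributes $\log\log(t-s)$ to the leading term of the threshold. The information gain contributes $\frac d2\log(t-s)$.

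## 6 Conclusion

The regularized Bregman deviation obeys one time-uniform bound over all exponential families of a given dimension, and its three leading coefficients are exact. We have not determined the exact second-order term, nor the exact dependence on $c$ as $c\to0$. Finding constants small enough to compete with conjugate mixtures on small samples also remains open.

## Appendix A. Proof of the Main Result

Besides Helly's theorem and the maximal inequalities of Doob and Ville, we use one external result. For a convex body $Q$, write $Q^\circ=\{x:\langle\lambda,x\rangle\le1\ \text{for all }\lambda\in Q\}$.

**Milman's ellipsoid theorem** (in the non-symmetric form of Milman and Pajor, 2000; see also Giannopoulos et al., 2011, Section 1). *There is an absolute constant $C_0$ with the following property. For every convex body $Q\subset\mathbb R^d$ with barycenter $0$, there is a centered ellipsoid $\mathcal E$ such that $Q$ is covered by at most $e^{C_0d}$ translates of $\mathcal E$, and $Q^\circ$ by at most $e^{C_0d}$ translates of $\mathcal E^\circ$.*

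### A.1 Approximating a maximum of affine functions

The first lemma adapts the packing argument of Dudley (1974) and Bronshtein and Ivanov (1975). For approximation of convex bodies with constants only exponential in the dimension, see Naszódi et al. (2020).

**Lemma 7.** Let $\mathcal G$ be a finite set of affine functions on $\mathbb R^m$, $m\ge1$, whose gradients lie in a Euclidean ball of radius $1$. Let $B$ be a ball of radius $M\ge1$. There is $\mathcal N\subset\mathcal G$ with $|\mathcal N|\le2\cdot4^mM^{(m-1)/2}$ such that, for $x\in B$,
$$\max_{g\in\mathcal G}g(x)\ge0\ \Longrightarrow\ \max_{g\in\mathcal N}g(x)\ge-1 .$$

**Proof.** Rescale the variable so that both balls have radius $\sqrt M$, and let $f=\max_{g\in\mathcal G}g$.

If $f\ge-1$ on $B$, the convex sets $B\cap\{g<-1\}$ have empty intersection. By Helly's theorem, at most $m+1$ of them already have empty intersection. Take the corresponding functions.

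Otherwise, fix $x_0\in B$ with $f(x_0)<-1$. For $i=1,2,\dots$, as long as possible, choose $x_i\in B$ with $f(x_i)=0$ and $g_j(x_i)<-1$ for all $1\le j<i$. Then choose $g_i\in\mathcal G$ with $g_i(x_i)=0$. The $g_i$ are distinct, so the process stops. Let $\mathcal N$ be the set of the $g_i$.

Let $x\in B$ satisfy $f(x)\ge0$. The segment $(x_0,x]$ contains a point $x'$ with $f(x')=0$. Since the process has stopped, $g_i(x')\ge-1>g_i(x_0)$ for some $i$. As $g_i$ is affine, $g_i(x)\ge-1$.

It remains to count. The gradient $y_i$ of $g_i$ is nonzero, because $g_i(x_0)<g_i(x_i)$. For integers $0\le k\le\sqrt M/2$, put $y_{i,k}=(1+2k/|y_i|)\,y_i$. We have $\langle y_i,x_i-x_j\rangle=-g_i(x_j)$, which is always nonnegative and exceeds $1$ when $i<j$. Hence
$$\langle x_i-x_j,\ y_{i,k}-y_{j,k'}\rangle>1\qquad(i\ne j).$$
Since $|u+v|^2\ge4\langle u,v\rangle$, the points $x_i+y_{i,k}$ with different $i$ are at distance at least $2$. By construction, so are the points with the same $i$ and different $k$. All of them lie in a ball of radius $3\sqrt M$. Comparing volumes gives
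$$|\mathcal N|\,\sqrt M/2\le(3\sqrt M+1)^m\le(4\sqrt M)^m.\qquad\square$$

An approximate common zero saves one more dimension.

**Lemma 8.** Let $\mathcal G$ and $B$ be as in Lemma 7, with $m=d\ge2$. Suppose that, for some point $x_*$ and some $W\ge1$, we have $|g(x_*)|\le W$ for all $g\in\mathcal G$. There is $\mathcal N\subset\mathcal G$ with $|\mathcal N|\le30^d\,W\log(6M)\,M^{(d-2)/2}$ such that, for $x\in B$,
$$\max_{g\in\mathcal G}g(x)\ge0\ \Longrightarrow\ \max_{g\in\mathcal N}g(x)\ge-6 .$$

**Proof.** Translate so that $x_*=0$.

*Points with $|x|\le1$.* Keep one function for each value of $\lfloor g(0)\rfloor$, which makes at most $2W+2$ functions. Two functions with the same value differ by at most $3$ at $x$, so this suffices.

*Points with $|x|>1$.* Let $r_0=\max\{1,\operatorname{dist}(0,B)\}$, so that $r_0\le|x|\le3Mr_0$. Fix a $1$-net of the unit sphere with at most $3^d$ points. Some $u$ in the net satisfies $\langle x,u\rangle\ge|x|/2$. Choose $h=\frac{r_0}2(1+1/W)^k$, with $k\ge0$ an integer, such that
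$$h\le\langle x,u\rangle<h(1+1/W).$$
Since $\log(1+1/W)\ge(\log2)/W$, at most $3W\log(6M)$ values of $h$ occur. Assign $x$ to the cell $(u,h)$.

Put $\tau_x=h/\langle x,u\rangle$. Then $1/2\le\tau_x\le1$ and $1-\tau_x\le1/W$. The point $\tau_xx$ lies in the hyperplane $H=\{z:\langle z,u\rangle=h\}$, and for every $g\in\mathcal G$,
$$|g(\tau_xx)-\tau_xg(x)|=(1-\tau_x)|g(0)|\le1.\tag{3}$$
For $x,z$ in the same cell,
$$|\tau_xx-\tau_zz|\le|x-z|+\tau_x\frac{|\langle z-x,u\rangle|}{\langle z,u\rangle}\,|z|\le6M.$$
So the image of the cell lies in a ball of $H$ of radius $6M$. Apply Lemma 7 in $H$ to this ball and the functions $g+1$. Their gradients along $H$ still lie in a unit ball. This selects at most $2\cdot4^{d-1}(6M)^{(d-2)/2}$ functions.

If $g(x)\ge0$, then $g(\tau_xx)+1\ge0$ by (3). So some selected $g'$ has $g'(\tau_xx)\ge-2$, and (3) gives $g'(x)\ge-6$.

The total number of functions is at most $2W+2+\frac14(12\sqrt6)^dW\log(6M)M^{(d-2)/2}$, which is below the stated bound. $\square$

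### A.2 One block of sample sizes

**Proposition 9.** There is an absolute constant $K$ with the following property. Let $N\ge1$ be an integer, $0<c\le N$ and $L>0$. Set
$$\xi=\log(1+N/c)+\min\{L,\log A(\theta)\},\qquad w=2+\xi+L/d+1/c .$$
Then
$$\mathbb P_\theta\Big[\exists n\in[N,2N):\ D_{n,c}(\theta)>L+\frac{d-2}2\,\xi+Kd\log w\Big]\le e^{-L}.$$

**Proof.** Fix $r>16d$, and put $a=r/c$, $\Delta=d/N$ and $Q=Q_a$. Define
$$g_\lambda(x)=\langle\lambda,x\rangle-\Lambda(\lambda),\qquad f(x)=\max_{\lambda\in Q}g_\lambda(x).$$
The maximum is attained because $\Lambda$ is lower semicontinuous. The function $f$ is finite and convex, $f(0)=0$, and
$$\max_{\lambda\in Q}\langle\lambda,x\rangle\le f(x)+a.\tag{4}$$
In particular, each set $\Sigma_\rho=\{x:f(x)=\rho\}$ is compact. Call $\rho$ a *level* if it is a positive multiple of $\Delta$ and $\rho\le r/N$. There are at most $r/d$ levels, and each satisfies $\rho\le a$.

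**Step 1. Restriction to a ball.** Suppose that $D_{n,c}(\theta)>r$ for some $n\in[N,2N)$. Choose $\lambda$ with $\langle\lambda,S_n\rangle-(n+c)\Lambda(\lambda)>r$. If $\lambda\in Q$, then $nf(S_n/n)\ge r$. Otherwise, put $s=a/\Lambda(\lambda)<1$. By convexity $\Lambda(s\lambda)\le a$, while
$$\langle s\lambda,S_n\rangle\ge(n+c)a=na+r.$$
So again $nf(S_n/n)\ge r$.

Let $\rho$ be the largest level not exceeding $r/n$. By continuity of $f$, there is $\sigma\in(0,1]$ such that
$$x:=\sigma S_n/n\in\Sigma_\rho,\qquad \rho>r/n-\Delta.\tag{5}$$

**Step 2. Localization.** Let $b\in Q$ be the barycenter of $Q$. The variable $Y=\langle b,S_{2N}\rangle$ is centered, and $Na\ge r\ge1$. By Jensen's inequality,
$$\mathbb E(-Y)_+=\mathbb EY_+\le\log(1+\mathbb Ee^Y)\le2Na+\log2\le3Na .$$
By Doob's inequality, outside an event $\Omega_0$ of probability at most $e^{-L}/2$, we have $-\langle b,S_n\rangle\le6Nae^L$ for all $n\le2N$. The point $x$ in (5) then satisfies $-\langle b,x\rangle\le6ae^L$.

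By (4), $\max_{\lambda\in Q}\langle\lambda,x\rangle\le2a$. Since $-b\in\alpha(a)Q$, we also have $-\langle b,x\rangle\le2a\,\alpha(a)$. Therefore, outside $\Omega_0$,
$$x\in U:=M\Delta\,(Q-b)^\circ,\qquad M=\frac{8a}{\Delta}\min\{e^L,\alpha(a)\}=\frac{8r}d\,\frac Nc\,\min\{e^L,\alpha(a)\}.$$

**Step 3. An approximate common zero.** Fix a level $\rho$. For each $x\in\Sigma_\rho$, choose $\lambda\in Q$ with $g_\lambda(x)=\rho$. By compactness, a finite set $T$ of these maximizers satisfies $\max_{\lambda\in T}g_\lambda>\rho-\Delta$ on $\Sigma_\rho$. We claim that some point $x_*$ satisfies
$$|g_\lambda(x_*)|\le23\,d\rho\,(1+a)\qquad\text{for all }\lambda\in T.\tag{6}$$

If $8d\rho>1$, take $x_*=0$, since $|g_\lambda(0)|\le a$.

Otherwise, put $m=\lfloor1/(8d\rho)\rfloor\ge1/(16d\rho)$. Let $\lambda\in T$ be the maximizer chosen at $x$. Since $\lambda/2\in Q$,
$$\tfrac12\Lambda(\lambda)-\Lambda(\lambda/2)=g_{\lambda/2}(x)-\tfrac12g_\lambda(x)\le\rho/2 .$$
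Hence $Z_\lambda=\exp\big(\frac m2g_\lambda(S_m/m)\big)$ satisfies $\mathbb EZ_\lambda^2=1$ and $\mathbb EZ_\lambda\ge e^{-m\rho/2}$. It follows that $\mathbb E(Z_\lambda-1)^2\le m\rho$, and so
$$\mathbb P_\theta\big[|Z_\lambda-1|>1/2\big]\le4m\rho\le\frac1{2d}.$$
Because $(d+1)/(2d)<1$, for any $d+1$ elements of $T$ there is an outcome at which all their $Z_\lambda$ lie in $[1/2,3/2]$. At this outcome,
$$|g_\lambda(S_m/m)|\le(2\log2)/m\le23d\rho$$
for each of them. Thus any $d+1$ of the convex sets $\{|g_\lambda|\le23d\rho\}$, $\lambda\in T$, have a common point. Helly's theorem gives (6).

**Step 4. Covering.** Consider the affine functions
$$\tilde g_\lambda=(g_\lambda-\rho+\Delta)/\Delta,\qquad\lambda\in T.$$
Their maximum is nonnegative on $\Sigma_\rho$. By (6) and $\rho\le r/N$, they satisfy $|\tilde g_\lambda(x_*)|\le W:=24r(1+a)$.

Let $\mathcal E$ be a Milman ellipsoid of $Q-b$. Choose dual linear coordinates for $\lambda$ and $x$ in which $\mathcal E/\Delta$, and hence its polar $\Delta\mathcal E^\circ$, is the unit ball. The gradients $\lambda/\Delta$ are then covered by at most $e^{C_0d}$ unit balls, and $U$ by at most $e^{C_0d}$ balls of radius $M$.

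For each pair of balls, apply Lemma 8 to the second ball and to the functions whose gradient lies in the first. The union of the selections is a deterministic set $T_\rho\subset Q$ with
$$|T_\rho|\le e^{2C_0d}\,30^d\,W\log(6M)\,M^{(d-2)/2},\qquad\max_{\lambda\in T_\rho}g_\lambda\ge\rho-7\Delta\ \text{ on }\Sigma_\rho\cap U .$$

**Step 5. Martingale bound.** Outside $\Omega_0$, the point in (5) belongs to $\Sigma_\rho\cap U$. So some $\lambda\in T_\rho$ satisfies
$$ng_\lambda(x)\ge r-8n\Delta\ge r-16d>0.$$
Since $g_\lambda$ is affine and $g_\lambda(0)\le0$, we have $g_\lambda(S_n/n)\ge g_\lambda(x)$. For each fixed $\lambda\in Q$, the process $\exp(ng_\lambda(S_n/n))$ is a nonnegative martingale of mean one. Ville's inequality and a union bound over $\rho$ and $T_\rho$ give
$$\mathbb P_\theta\big[\exists n\in[N,2N):D_{n,c}(\theta)>r\big]\le\frac{e^{-L}}2+\frac rd\,e^{2C_0d}\,30^d\,W\log(6M)\,M^{(d-2)/2}\,e^{16d-r}.\tag{7}$$

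**Step 6. Choice of the threshold.** Take $r=L+\frac{d-2}2\xi+Kd\log w$ with $K\ge24$, so that $r>16d$. Then $r/d\le2Kw$ and $1+a/d\le3Kw^2$. Lemma 1 gives $\alpha(a)\le(1+a/d)A(\theta)$. Therefore
$$M\le48K^2w^3e^{\xi},\qquad W\le144\,d^2K^2w^3,\qquad\log(6M)\le289K^2w^3 .$$
So, for an absolute constant $C_1$, the last term of (7) is at most
$$(Kw)^{C_1d}\,e^{(d-2)\xi/2-r}=e^{-L}\big(K^{C_1}w^{C_1-K}\big)^d.$$
Since $w\ge2$, this is at most $e^{-L}/2$ when $K$ is a large enough absolute constant. $\square$

**Remark 10 (Explicit thresholds).** Step 2 only uses that $b\in Q$. John's theorem gives a point $b$ and a centered ellipsoid $\mathcal E$ with $\mathcal E/d\subset Q-b\subset\mathcal E$. Using these in Step 4 proves (7) with $C_0=0$ and with $dM$ in place of $M$. That inequality contains no unspecified constant, and solving it for $r$ gives thresholds that can be used in the union bound below.

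### A.3 All sample sizes and regularizations

**Proof of Theorem 3.** For integers $j,k\ge0$, apply Proposition 9 with $N=2^j$, regularization $c'=2^{j-k}$, and
$$L=\log\frac{4(j+2)\log^2(j+2)\,(k+1)^2}{\delta}.$$
The failure probabilities sum to at most $\frac\delta4\cdot2.2\cdot\frac{\pi^2}6<\delta$. We work on the event that none of these bounds fails.

Given $n$ and $c$, choose $j$ with $2^j\le n<2^{j+1}$, and the smallest $k\ge0$ with $c'\le c$. Then
$$D_{n,c}\le D_{n,c'},\qquad 1+2^k\le2(1+n/c),\qquad 1/c'\le1+2/c.$$
Write $\xi=\xi_{n,c}(\theta)$ and $w=2+\xi+\ell_n/d+1/c$. Let $\xi',w'$ be the corresponding quantities of Proposition 9. Since $j+2\le2\log(en)$ and $k+1\le2w$,
$$L\le\ell_n+2\log(1+\ell_n)+7\log w .$$
As $1+\ell_n\le dw\le w^d$, this gives $L\le\ell_n+6d\log w$.

If $\log A(\theta)\le\ell_n$, then $\xi'\le\xi+\log2$. Otherwise $1+\ell_n\le w$, and so $L\le\ell_n+9\log w$. In both cases $\xi'\le\xi+10\log w$. Consequently $w'\le18w\le w^6$, and
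$$D_{n,c}(\theta)\le L+\frac{d-2}2\xi'+Kd\log w'\le\ell_n+\frac{d-2}2\xi+(11+6K)\,d\log w .$$
This proves the theorem with $C=11+6K$. $\square$

## Appendix B. Properties of Bregman Balls and Confidence Sets

**Proof of Lemma 1.** Monotonicity follows from $\Lambda\ge0$. The concave function defining $D_{n,c}$ has zero gradient at $\lambda=\theta_{n,c}(\theta)-\theta$. Its value there is $(n+c)\mathcal B(\theta,\theta_{n,c}(\theta))$, which is the duality identity also used by Chowdhury et al. Substituting the same $\lambda$ in the definition of $D_{n,c'}$ gives the inequality.

The function $\Lambda$ is convex, lower semicontinuous by Fatou's lemma, and zero at $0$. So $Q_a$ is closed and convex, and $Q_a\subset Q_{a'}\subset(a'/a)Q_a$ for $a'\ge a$. This gives the bound on $\alpha(a')$.

For $\theta$ in a compact subset of $\Theta$, there are constants $\varrho,v,V>0$ such that $v|\lambda|^2\le\Lambda(\lambda)\le V|\lambda|^2$ whenever $|\lambda|\le\varrho$. For $a\le v\varrho^2$, convexity then places $Q_a$ between the centered balls of radii $\sqrt{a/V}$ and $\sqrt{a/v}$. Hence $\alpha(a)\le\sqrt{V/v}$. The inclusions above extend these conclusions to larger $a$, and give $A(\theta)\le\sqrt{V/v}\,\max\{1,d/(v\varrho^2)\}$. $\square$

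**Proof of Corollary 4.** The first claim follows from Lemma 1 and the definition of $\Theta_n(\delta)$, applied at $c'$.

For the second claim, the Hessian eigenvalues are bounded above and away from zero on $\mathcal K$. So there is $\kappa$ such that $\mathcal B(\theta',\theta)\le\kappa\mathcal B(\theta,\theta')$ for all $\theta,\theta'\in\mathcal K$. Take $c=n/(\kappa(2+\ell_n))$. By Lemma 1,
$$\frac{1+\ell_n}{2+\ell_n}\,n\mathcal B(\theta_0,\hat\theta_n)\le D_{n,c}(\theta_0)\le\ell_n+\Gamma_{n,c}(\theta_0).$$
Here $1/c\le n/c=\kappa(2+\ell_n)$, and $A$ is bounded on $\mathcal K$. Thus $\Gamma_{n,c}(\theta_0)\le C'_{\mathcal K}\log(2+\ell_n)$, and the claim follows. $\square$

## Appendix C. Proof of the Lower Bound

**Step 1. The family.** Put $q=2\delta/J\le1/8$ and $\kappa=d/(\varepsilon q)\ge16$, so that $R\ge16\kappa^2$. Let $V$ be uniform on the unit sphere of $\mathbb R^{d-1}$. For $1\le i\le J$, an observation has *type $i$* with probability $q/n_i$, and in that case
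$$X=2^{-i}n_i\,(1,\,2^{-i}V)\in\mathbb R\times\mathbb R^{d-1}.$$
With the remaining probability it has type $0$, and $X=0$. This law has compact support that affinely spans $\mathbb R^d$. Its exponential tilts, with $F(x)=x$, form a family with $\Theta=\mathbb R^d$. The true parameter is $0$.

**Step 2. A spherical estimate.** Let $k=d-2$. We claim that, for every unit vector $u\in\mathbb R^{d-1}$,
$$\varphi:=\mathbb Ee^{-\kappa(1-\langle u,V\rangle)}\le(4\varepsilon q)^{k/2}.$$
For $k=0$ this is trivial. For $k\ge1$, the area of the sphere is at least the volume of the $k$-dimensional unit ball, hence at least $(2/\sqrt k)^k$. On $[0,\pi]$ we have $1-\cos\beta\ge2\beta^2/\pi^2$ and $\sin\beta\le\beta$. In polar coordinates, these bounds give
$$\varphi\le\Big(\frac{\sqrt k}2\Big)^k\int_{\mathbb R^k}e^{-2\kappa|z|^2/\pi^2}dz=\Big(\frac{\pi^3k}{8\kappa}\Big)^{k/2}\le(4\varepsilon q)^{k/2}.$$
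Set
$$s=\log\frac1q+\frac{d-2}2\log\frac1{4\varepsilon q}.$$
Then $qe^s\varphi\le1$ and $0\le s\le\frac d2\log\frac1{\varepsilon q}\le\kappa/2$.

**Step 3. A test vector.** Fix $j\le J$, and write $n=n_j$ and $c=\varepsilon n$. For a unit vector $u$, let
$$\lambda_u=\frac{2^j}n\,(s-\kappa,\,2^j\kappa u),\qquad Y=\langle\lambda_u,X\rangle.$$
On type $i\ge1$,
$$Y=(2/R)^{j-i}\big(s-\kappa+2^{j-i}\kappa\langle u,V\rangle\big).$$
Put $Y'=Y\mathbf 1\{\text{type}<j\}$ and $m=\mathbb EY'$. On type $j-l\ge1$ with $l\ge1$, we have $|Y|\le2\kappa(4/R)^l\le1$. Hence $|m|\le1$ and
$$n\,\mathbb EY'^2\le4q\kappa^2\sum_{l\ge1}(16/R)^l\le8q\le1.\tag{8}$$
On types $i>j$ we have $Y\le0$, because $s\le\kappa/2$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\log\mathbb Ee^Y\le\mathbb E(e^Y-1)\le m+\frac1n+\frac qne^s\varphi\le m+\frac2n .$$
Since $\mathbb EV=0$, each type $i\ge j$ contributes at least $-2^{j-i}q\kappa/n$ to $\mathbb EY$. So $c\,\mathbb EY\ge cm-2d$. Writing $Y_t=\langle\lambda_u,X_t\rangle$, we conclude that for every sample and every $u$,
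$$D_{n,c}(0)\ge\sum_{t\le n}Y_t+c\,\mathbb EY-(n+c)\log\mathbb Ee^Y\ge\sum_{t\le n}(Y_t-m)-2d-4.\tag{9}$$

**Step 4. A rare observation.** For $t\le n$, let $E_{j,t}$ be the event that the following three conditions hold:

- $X_t$ has type $j$;
- every other observation up to time $n$ has type less than $j$;
- $\sum_{t'\le n,\,t'\ne t}(Y'_{t'}-m)\ge-4$, where $u$ is taken to be the direction $V$ of $X_t$.

Condition on $X_t$. The second condition fails with probability at most $2q$. By (8) and Chebyshev's inequality, the third fails with probability at most $1/16$. The events $E_{j,t}$ are disjoint in $t$, so their union $E_j$ has probability at least $q(15/16-2q)$.

On $E_{j,t}$ we have $Y_t=s$. Hence (9) gives
$$D_{n,c}(0)\ge s-2d-9\ge\frac d2\log\frac J\delta+\frac{d-2}2\log\frac1\varepsilon-7d .$$

**Step 5. Conclusion.** For $i\ne j$, the event $E_i\cap E_j$ requires an observation of type $i$ among the first $n_i$ and a different observation of type $j$ among the first $n_j$. So it has probability at most $q^2$. By Bonferroni's inequality,
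$$\mathbb P_0\Big[\bigcup_{j\le J}E_j\Big]\ge Jq\Big(\frac{15}{16}-2q\Big)-\frac{(Jq)^2}2\ge2\delta\Big(\frac{15}{16}-5\delta\Big)>\delta.\qquad\square$$
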